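\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{On the Inequivalence between Trained Implicit and Explicit Neural Networks:\\
A High-dimensional Sample Complexity Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high dimensions, the kernels of an implicit neural network can be matched by those of a shallow explicit network. We show that the two kinds of network can nevertheless generalize in opposite ways once trained. We first prove that gradient flow on a ReLU deep equilibrium model travels a finite total distance. For a given loss, this distance is bounded in terms of the sample size and the initial operator norms, uniformly in the width, the dimension and the data. The network therefore never outgrows its initialization. We then deduce a gap in sample complexity on Gaussian mixtures in dimension $d$. For every growing width $m=o(d)$ there are mixtures that an explicit ReLU network learns from two samples, while the same network with trainable feedback stays at chance level throughout training. For $m\le d^{1/2-\epsilon}$ it stays there even with $d^{\epsilon}$ samples. At fixed width, a gap arbitrarily close to $1/2$ in test error also occurs when the sample size is proportional to the dimension.
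\end{abstract}

\section{Introduction}
An implicit neural network (NN) defines its features as the solution of an equation. The standard example is the deep equilibrium model (DEQ)~\cite{bai}, which feeds one layer back into itself until a fixed point is reached and is trained by differentiating that fixed point. Every feed-forward network is a special DEQ, so feedback can only add expressive power. Its effect on what the network learns is much less clear.

Ling, Liao and Qiu~\cite{source} asked how the training and generalization of implicit NNs relate to those of explicit NNs. They showed that, in high dimensions, the conjugate kernel or the neural tangent kernel (NTK) of a ReLU DEQ~\cite{feng} is reproduced by a single explicit layer. An equivalence of the same kind holds for Gaussian mixtures~\cite{gmm}. These theorems describe infinitely wide networks at initialization, and the convergence and generalization guarantees in~\cite{ling,gao} likewise keep the weights near their initial values. Outside this regime, training has been analyzed for linear, diagonal linear and single-neuron DEQs~\cite{kawaguchi,wu,dr}. Closest to this paper, Dandapanthula and Ramdas~\cite{dr} found that gradient flow keeps a \emph{linear} DEQ on a sphere, and used this to prove convergence under the square loss. For explicit homogeneous classifiers the end of training is well understood: the weights diverge, the normalized margin increases~\cite{lyu}, and in high dimensions the resulting classifier can generalize well~\cite{frei,kou,karhadkar}. These works leave open whether nonlinear implicit NNs enjoy the same regularization.

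In this paper, we show that they do not. Theorem~\ref{thm:length} bounds the length of every training trajectory of a ReLU DEQ independently of the width and the dimension. It needs no over-parameterization, contraction or separability assumption. As a consequence, the random initial weights keep masking any weak signal, however long training lasts, whereas an explicit network outgrows them. On a Gaussian mixture with signal-to-noise ratio $\nu$, an explicit ReLU network of fixed width learns from order $d/\nu^2$ samples, and its implicit counterpart needs at least order $d/\nu$. For wide networks and a fixed number of samples, the explicit network learns once $\nu\gg\sqrt d$, and the implicit network is at chance whenever $\nu\ll d/\sqrt m$. This holds even if the feedback is initialized at zero, so that the two networks start as the same function.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms of matrices. For positive sequences, $u\ll v$ means $u/v\to0$.

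\subsection{Implicit and Explicit NNs}
\paragraph{Implicit NNs.} Let $\phi(t)=\max(t,0)$. A DEQ of width $m$ has parameters $\theta=(a,A,B)\in\R^m\times\R^{m\times m}\times\R^{m\times d}$ and a fixed gain $\alpha>0$. On input $x$ it computes
\begin{equation}\label{eq:deq}
z=\phi(h),\qquad h=Az+Bx,\qquad f(x)=\alpha\,a^\top z .
\end{equation}
We put $M=I-A$. The training inputs are $X=[x_1,\dots,x_n]\in\R^{d\times n}$, the orthogonal projection onto their span is $P$, and $P^\perp=I-P$. The training loss is $L=\sum_i\ell(y_i,f(x_i))$. We require that $\ell$ be $C^1$ in its second argument and definable in the real exponential field $\R_{\exp}$. Examples are the square loss and the logistic loss $\log(1+e^{-yf})$.

A \emph{backward vector} at an equilibrium is a convex combination of solutions of $u=D(a+A^\top u)$, where $D$ is diagonal, $D_{jj}=1$ if $h_j>0$, $D_{jj}=0$ if $h_j<0$, and $D_{jj}\in[0,1]$ if $h_j=0$. A \emph{trajectory} consists of locally absolutely continuous weights $\theta(t)$ and equilibria $z_i(t)$ for the inputs $x_i$, such that for almost every $t$
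\begin{equation}\label{eq:flow}
\dot a=\sum_i c_iz_i,\qquad \dot A=\sum_ic_iu_iz_i^\top,\qquad \dot B=\sum_ic_iu_ix_i^\top,\qquad c_i=-\alpha\,\partial_2\ell(y_i,f(x_i)),
\end{equation}
for some backward vectors $u_i$. This is gradient flow with implicit differentiation. We also consider a \emph{frozen readout}, for which $\dot a=0$. Where $\|A\|_2<1$, the equilibria are unique and are locally Lipschitz, piecewise smooth functions of $\theta$. There the Clarke subgradient flow exists locally and has the form~\eqref{eq:flow}. Trajectories are taken on a maximal interval $[0,T)$, $T\le\infty$. They need not be unique and may leave the set $\|A\|_2<1$. Their length is $\len(t)=\int_0^t\|\dot\theta\|$, and the subscript $0$ denotes initial values.

\paragraph{Explicit NNs.} The explicit network is $f(x)=\alpha\,a^\top\phi(Bx)$. It is trained by~\eqref{eq:flow} with $A$ held at $0$, from the same $a_0$ and $B_0$.

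\subsection{Data, Initialization and Conservation Laws}
Our statistical results use the following setting.

\begin{assum}\label{assum}
(i) A sample with label $y\in\{\pm1\}$ is $x=y\mu+\xi$, where $\xi\sim\gN(0,I_d/d)$ and $\|\mu\|^2=\nu/d$, with $1\le\nu\le d$ and $d\ge8$. The training set has $n\le d/2$ independent samples, $n/2$ from each class. Test labels are uniform.
(ii) The initial weights $a_0,A_0,B_0$ are independent of each other and of the data. The entries of $A_0$ are i.i.d.\ $\gN(0,\sigma^2/m)$, and those of $B_0$ are i.i.d.\ $\gN(0,\beta^2/m)$. The width is even, and $a_0$ is uniform among the vectors with entries $\pm\beta/\sqrt m$ and zero sum. The gain is $\alpha=\alpha_0\sqrt m$. The numbers $\sigma\in[0,1/2)$ and $\beta,\alpha_0>0$ are fixed.
\end{assum}
Positive constants $c,C$ depend only on $\sigma,\beta,\alpha_0$ and may change from line to line.

\begin{rem}
(i) For bounded $\nu$ and $n\asymp d$, the data are a case of the mixture model in~\cite{gmm}.
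(ii) The scaling is that of~\cite{source}. Give the network there a linear readout and multiply all its unit-variance weights by $\sigma_a\sqrt{2/m}$. By homogeneity one obtains~\eqref{eq:deq} with $\sigma=\beta=\sqrt2\sigma_a$ and $\alpha_0=\sigma_b/(\sqrt2\sigma_a^2)$, and gradient flow changes only by a rescaling of time. The condition $\sigma<1/2$ is the usual contraction condition $\sigma_a^2<1/8$ at initialization~\cite{feng}.
\end{rem}

Multiplying $(M,B)$ by a positive number does not change the equilibria. As in normalized networks~\cite{arora}, such an invariance conserves a norm. The next lemma is the ReLU counterpart of the linear law in~\cite{dr}.

\begin{lem}\label{lem:cons}
Along every trajectory of the implicit NN, $\dot L=-\|\dot\theta\|^2$ almost everywhere, and $BP^\perp$ and $\|M\|_F^2+\|BP\|_F^2$ are constant. If the readout is trained, then $\|M\|_F^2+\|a\|^2$ is also constant.
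\end{lem}

\section{Main Results}
We first bound the distance that an implicit NN can travel. We then bound the test errors of the two networks and compare them. All proofs are in the appendices.

\subsection{Trajectories and Test Errors}
\paragraph{Trajectories.} Lemma~\ref{lem:cons} confines the weights to a sphere whose radius grows like $\sqrt m$. Our first theorem shows that training explores only a bounded part of it.

\begin{thm}[Width-free length of implicit trajectories]\label{thm:length}
For each loss $\ell$ and each $n$ there is a constant $K_n\ge1$ with the following property. For all widths, dimensions, data, gains and initializations, every trajectory of the implicit NN with trained readout satisfies
\[
\int_0^T\|\dot\theta\|\,dt\le K_nR_0,\qquad R_0=\max\{\|a_0\|,\ \|I-A_0\|_2,\ \|B_0P\|_2\}.
\]
In particular, the weights converge to a finite limit $\theta(T)$.
\end{thm}

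\begin{rem}
(i) An explicit network of any depth whose output is continuous on its whole parameter space needs unbounded weights, hence infinite length, to drive the logistic loss to zero. The length of a gradient flow is $\int(-\dot L)^{1/2}dt$, so it can be read off the loss curve. A logistic loss curve of a DEQ that tends to zero is therefore not the loss curve of any such network.
(ii) Bounding the length of gradient curves by o-minimal geometry is due to Kurdyka~\cite{kurdyka} and D'Acunto and Kurdyka~\cite{dk}. Their bounds depend on the number of parameters and on the radius of the domain. We remove the first dependence by compressing the network at each instant to a model with $2n3^n$ units. We remove the second by combining Lemma~\ref{lem:cons} with the low rank of $\dot A$. The constant $K_n$ is not explicit.
\end{rem}

\paragraph{Test errors of implicit NNs.} A DEQ sees a test input only through $Bx$, and the matrix $B_0P^\perp$ plays no part in training. We call a classifier \emph{admissible} if it has the form $x\mapsto\psi(B(t)x)$ with $\psi:\R^m\to\{\pm1\}$, where the path of $(a,A,BP)$, the stopping time $t$ and the rule $\psi$ are chosen without using $B_0P^\perp$. Formally, they are measurable with respect to a $\sigma$-field $\mathcal F$ that contains $X$ and is conditionally independent of $B_0P^\perp$ given $X$. We allow $t=T$ when the limit exists. This covers $\sign f$ at any training time, computed by any fixed-point solver, as well as any head fitted to the training features. We write $\err$ for the probability of misclassifying a fresh sample.

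\begin{thm}[Lower bound for implicit NNs]\label{thm:lower}
Let Assumption~\ref{assum} hold. For every loss, every admissible classifier obtained from the implicit NN satisfies
\begin{equation}\label{eq:lower}
\E[\err]\ \ge\ \frac12-C\,\Gamma\,\frac{n\sqrt m\,\nu}{d}
\end{equation}
with $\Gamma=\sqrt{1+m/n}$, whether the readout is trained or frozen. If the readout is trained, then \eqref{eq:lower} also holds with $\Gamma=K_n$.
\end{thm}

The next theorem shows that this is not a failure to fit the data, and that the factor $\sqrt m$ in~\eqref{eq:lower} has the right order. It also replaces $K_n$ by a doubly logarithmic function of the final loss.

\begin{thm}[Wide implicit NNs]\label{thm:wide}
Let Assumption~\ref{assum} hold, with the logistic loss and a trained readout. Let $m,d\to\infty$ with $n^3\ll m$ and $n\ll d$.
\begin{itemize}
\item[(i)] With probability tending to one, there is a time $t_1<T$ with $L(t_1)\le e^{-c\sqrt{m/n}}$. From then on all training points are classified correctly.
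\item[(ii)] If $\nu^2\gg d\log n$ and $\nu\gg d/\sqrt m$, the admissible classifier $\sign(a_0^\top B(t_1)x)$ has $\E[\err]\to0$.
\item[(iii)] Let $\Gamma\ge1$. Every admissible classifier that stops at a loss of at least $\exp(-e^\Gamma)$ satisfies~\eqref{eq:lower} up to an additive $o(1)$.
\end{itemize}
\end{thm}

\paragraph{Test errors of explicit NNs.} Explicit trajectories exist for all time, because $\len(t)^2\le tL(0)$ under the logistic loss. Let $\err_{\rm ex}=\limsup_{t\to\infty}\Prob_{x,y}(yf_t(x)\le0)$, where $f_t$ is the explicit network at time $t$.

\begin{thm}[Upper bound for explicit NNs]\label{thm:upper}
Let Assumption~\ref{assum} hold, with the logistic loss.
\begin{itemize}
\item[(i)] Let the readout be trained. If $m,d\to\infty$ with $n^3\ll m$, $n\ll d$ and $\nu^2\gg d\log n$, then $\err_{\rm ex}\to0$ in probability.
\item[(ii)] Let the readout be frozen. There are constants $m_0,c_0,C$ such that, if $m\ge m_0$ is fixed and $n\to\infty$ with $n\le c_0d/(m^2\nu)$, then with probability tending to one
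\[
\err_{\rm ex}\le Cm\sqrt{\frac{d}{n\nu^2}} .
\]
\end{itemize}
\end{thm}

The proof expands each neuron in the training inputs, as in~\cite{frei,kou,karhadkar,phuong}. Those works treat leaky activations or small initializations. The comparison here requires ReLU and the same initialization as the DEQ.

\subsection{The Gap between Implicit and Explicit NNs}
We now combine Theorems~\ref{thm:lower}--\ref{thm:upper}. In each case below, the two networks have the same activation, width, loss, initial $a_0,B_0$ and treatment of the readout. For $\sigma=0$ they differ only in whether $A$ is trained.

\begin{cor}\label{cor}
Let Assumption~\ref{assum} hold, with the logistic loss, and let $d\to\infty$. Let $\err_{\rm im}$ be the error of any admissible classifier obtained from the implicit NN.
\begin{itemize}
\item[(i)] \emph{All sublinear widths.} Train all weights. Let $n$ be fixed, $1\ll m\ll d$, and $\sqrt d\ll\nu\ll d/\sqrt m$. Both networks fit the training set with probability tending to one, and
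\[
\E[\err_{\rm ex}]\to0,\qquad \E[\err_{\rm im}]\to\tfrac12 .
\]
\item[(ii)] \emph{Two samples against polynomially many.} Train all weights. Fix $\epsilon\in(0,1/2)$, and let $1\ll m\le d^{1/2-\epsilon}$ and $\nu=\sqrt d\log d$. Then $\E[\err_{\rm ex}]\to0$ for $n=2$, while $\E[\err_{\rm im}]\to\frac12$ for all $n\le d^{\epsilon}$.
\item[(iii)] \emph{Fixed width.} Freeze the readout, fix $m\ge m_0$ and let $n\to\infty$. If $d/\nu^2\ll n\ll d/\nu$, then $\E[\err_{\rm ex}]\to0$ and $\E[\err_{\rm im}]\to\frac12$. If $\nu$ is a large constant and $d/n\to\nu^{3/2}$, then
\[
\limsup\E[\err_{\rm ex}]\le Cm\,\nu^{-1/4},\qquad \liminf\E[\err_{\rm im}]\ge\tfrac12-C\sqrt m\,\nu^{-1/2}.
\]
\end{itemize}
\end{cor}

\begin{proof}
Substitute the parameters in Theorem~\ref{thm:upper} and in~\eqref{eq:lower}, with $\Gamma=K_n$ in (i) and $\Gamma=\sqrt{1+m/n}$ otherwise. Applying~\eqref{eq:lower} to $-\psi$ gives the matching upper bound on $\E[\err_{\rm im}]$. The training set is fitted in (i) by Lemma~\ref{lem:early} in Appendix~\ref{app:wide}.
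\end{proof}

\section{Conclusion}
We proved that gradient flow moves a ReLU DEQ by a distance that is bounded independently of its width. In high dimensions this has a statistical price: the DEQ can remain at chance on problems that the same network without feedback learns. The kernel equivalences of~\cite{source,gmm} send the width to infinity first and are not contradicted. Our results show that they cannot be extended to a general equivalence between trained networks of width $o(d)$.

Several questions remain. We prove no gap for $m\gtrsim d$, and the converse in Theorem~\ref{thm:wide}(ii) uses a linear probe in place of the network's own output. The explicit guarantees concern one hidden layer and the limit of long training. Weight decay and a vanishing initial scale of $B$ are outside our setting, and the proof suggests both as remedies.

\appendix

\section{Proof of Lemma~\ref{lem:cons}}
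Let $E_i^+$ and $E_i^-$ be the coordinate projections onto $\{j:h_{ij}>0\}$ and $\{j:h_{ij}<0\}$. Since $Mz_i-Bx_i=z_i-h_i$, the definitions give
\begin{equation}\label{eq:comp}
z_i=E_i^+z_i,\quad Mz_i-Bx_i=E_i^-(Mz_i-Bx_i),\quad E_i^-u_i=0,\quad E_i^+(M^\top u_i-a)=0 .
\end{equation}
Hence $u_i^\top Bx_i=u_i^\top Mz_i=a^\top z_i$. By~\eqref{eq:flow},
\begin{equation}\label{eq:radial}
\langle B,\dot B\rangle=-\langle M,\dot M\rangle=\sum_ic_i\,a^\top z_i ,
\end{equation}
and this also equals $\langle a,\dot a\rangle$ when the readout is trained. Together with $\dot BP^\perp=0$, this proves the conservation laws.

The coordinates of $z_i$ and of $Mz_i-Bx_i$ are nonnegative. At an interior time of differentiability, those that vanish therefore have zero derivative. Thus $\dot z_i$ lies in the range of $E_i^+$, and the derivative of $Mz_i-Bx_i$ lies in the range of $E_i^-$. By~\eqref{eq:comp}, $a^\top\dot z_i=u_i^\top M\dot z_i=u_i^\top(\dot Bx_i-\dot Mz_i)$. So
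\begin{equation}\label{eq:chain}
\dot L=-\sum_ic_i\big(\dot a^\top z_i-u_i^\top\dot Mz_i+u_i^\top\dot Bx_i\big),
\end{equation}
which equals $-\|\dot\theta\|^2$. The same computation gives $\dot L=-\|\dot\theta\|^2$ for the explicit NN.\qed

\section{Proof of Theorem~\ref{thm:length}}
The structure $\R_{\exp}$ is o-minimal~\cite{wilkie}. We use two standard consequences~\cite[Chapters 3, 6 and 7]{vdd}.
\begin{itemize}
\item[(O1)] Every definable family of nonempty sets has a definable choice function.
\item[(O2)] For a definable family of maps $F_\pi:I_\pi\to\R^N$ with $I_\pi\subset\R$, there is an integer $k$, independent of $\pi$, with the following property. Each $I_\pi$ is a disjoint union of at most $k$ points and open intervals, and on each interval every coordinate of $F_\pi$ is $C^1$ and weakly monotone.
\end{itemize}

\paragraph{Step 1: compression.} Choose $Q\in\R^{d\times n}$ with $QQ^\top=P$, and put $\bar x_i=Q^\top x_i$. Let $p=2n3^n$, and split $\R^p$ into blocks of size $2n$ indexed by $\omega\in\{+,0,-\}^n$. Let $\bar E_i^\pm$ project onto the blocks with $\omega_i=\pm$.

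A \emph{reduced state} consists of $\bar\theta=(\bar a,\bar M,\bar B)\in\R^p\times\R^{p\times p}\times\R^{p\times n}$ and vectors $\bar z_i,\bar u_i\in\R^p$ that satisfy the four equations~\eqref{eq:comp} with all symbols barred. We impose no sign conditions and no bounds on $\bar z_i,\bar u_i$. The loss $L$ and the coefficients $c_i$ of a reduced state are computed from the outputs $\alpha\bar a^\top\bar z_i$. Its velocity is
\[
g=\sum_ic_i\,\big(\bar z_i,\ -\bar u_i\bar z_i^\top,\ \bar u_i\bar x_i^\top\big).
\]
The projections $\bar E_i^\pm$ are fixed. So the first two equations of~\eqref{eq:comp} can be differentiated along any $C^1$ curve of reduced states, and the derivation of~\eqref{eq:chain} gives
\begin{equation}\label{eq:redchain}
L'=-\langle g,\bar\theta'\rangle .
\end{equation}

Put $R(t)=\max\{\|a\|,\|M\|_2,\|BP\|_2\}$. We claim that, whenever~\eqref{eq:flow} holds at time $t$, there is a reduced state with loss $L(t)$, with $\|g\|=\|\dot\theta(t)\|$, and with all entries of $\bar\theta$ bounded by $R(t)$.

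To see this, group the neurons $j$ by their pattern $\omega=(\sign h_{ij})_{i\le n}$. For each group, restrict the $2n$ vectors $z_i,u_i$ to that group. Take an orthonormal basis of the span of these restrictions, padded with zero vectors to $2n$ columns. Together the columns form a matrix $V\in\R^{m\times p}$ with
\[
\|V\|_2\le1,\qquad VV^\top z_i=z_i,\qquad VV^\top u_i=u_i,\qquad V^\top E_i^\pm=\bar E_i^\pm V^\top .
\]
Set $\bar a=V^\top a$, $\bar M=V^\top MV$, $\bar B=V^\top BQ$, $\bar z_i=V^\top z_i$ and $\bar u_i=V^\top u_i$. Then
\[
\bar M\bar z_i-\bar B\bar x_i=V^\top(Mz_i-Bx_i),\qquad \bar M^\top\bar u_i-\bar a=V^\top(M^\top u_i-a),
\]
so this is a reduced state, and its entries obey the stated bound. We have $\bar a^\top\bar z_i=a^\top z_i$, so $L$ and the $c_i$ are unchanged. The Gram matrices of the $z_i$, of the $u_i$ and of the $x_i$ are also unchanged, so $\|g\|=\|\dot\theta\|$. This proves the claim. We need no regularity of $V$ in $t$.

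\paragraph{Step 2: the radius controls the length.} Following~\cite{kurdyka,dk}, we consider the least velocity on each level set. For $R>0$, let $\chi(v)$ be the infimum of $\|g\|$ over reduced states with loss $v$ and with all entries of $\bar\theta$ in $[-R,R]$. The infimum of the empty set is $\infty$.

Let $\varepsilon>0$. By (O1), for each $v$ with $\chi(v)<\infty$ we can choose such a state with $\|g\|\le\chi(v)+\varepsilon$, definably in $v$ and in $\pi=(\varepsilon,R,\alpha,(\bar x_i,y_i)_{i\le n})$. Apply (O2) to this family of curves in $v$. The resulting $k$ depends only on $n$ and $\ell$. On each interval, \eqref{eq:redchain} gives $1\le(\chi(v)+\varepsilon)\|\bar\theta'(v)\|$, and each entry of $\bar\theta$ has total variation at most $2R$. Therefore
\[
\int_\R\frac{dv}{\chi(v)+\varepsilon}\le\kappa R,\qquad \kappa=2k(p+p^2+pn).
\]

Now fix $t<T$ and take $R=\max_{t'\le t}R(t')$. By Step 1, $\|\dot\theta\|\ge\chi(L)$ almost everywhere on $[0,t]$. Hence
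\[
\|\dot\theta\|\le\varepsilon+\frac{\|\dot\theta\|^2}{\|\dot\theta\|+\varepsilon}\le\varepsilon+\frac{-\dot L}{\chi(L)+\varepsilon}.
\]
The loss is monotone and absolutely continuous, so we may integrate and change variables. Letting $\varepsilon\to0$ gives
\begin{equation}\label{eq:lenR}
\len(t)\le\kappa\max_{t'\le t}R(t').
\end{equation}

\paragraph{Step 3: the square root of the length controls the radius.} Put $\Delta=M(t)-M_0$. Since $\dot M$ has rank at most $n$, we have $\|\Delta\|_*\le\sqrt n\,\len(t)$. By Lemma~\ref{lem:cons},
\[
\|\Delta\|_F^2+\|B(t)P\|_F^2=\|B_0P\|_F^2-2\langle M_0,\Delta\rangle\le nR_0^2+2\sqrt n\,R_0\len(t).
\]
The same bound holds for $\|\Delta\|_F^2+\|a(t)\|^2$. As $\len$ is nondecreasing,
\[
\max_{t'\le t}R(t')\le(1+\sqrt n)R_0+\big(2\sqrt n\,R_0\len(t)\big)^{1/2}\le(1+\sqrt n+\kappa\sqrt n)R_0+\frac{\len(t)}{2\kappa}.
\]
Inserting this in~\eqref{eq:lenR} gives $\len(t)\le2\kappa(1+\sqrt n+\kappa\sqrt n)R_0$ for all $t<T$.\qed

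\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The weights outside the span of the data keep their initial values, a fact used for explicit networks in~\cite{melamed}. Here they act as noise on a test point. Let $B$ be the input matrix at the stopping time. For a fresh sample $x=y\mu+\xi$, Lemma~\ref{lem:cons} and admissibility give
\[
Bx=y\,BP\mu+BP\xi+\frac{\beta\|P^\perp x\|}{\sqrt m}\,\zeta,
\]
where $\zeta\sim\gN(0,I_m)$ is independent of $(\mathcal F,x,y)$. Given $\mathcal F$, the pair $(P\xi,\|P^\perp x\|)$ is independent of $y$, because $P^\perp\xi$ is symmetric and independent of $P\xi$.

Condition on this pair as well. The rule $\psi$ must then distinguish two equally likely isotropic Gaussians whose means differ by $2BP\mu$. Its error is at least $\Phi(-w)\ge\frac12-w/\sqrt{2\pi}$, where $\Phi$ is the standard normal distribution function and $w=\sqrt m\|BP\mu\|/(\beta\|P^\perp x\|)$. The variable $d\|P^\perp x\|^2$ stochastically dominates $\chi^2_{d-n}$, so $\E[\|P^\perp x\|^{-2}\mid\mathcal F]\le d/(d-n-2)\le4$. Thus
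\begin{equation}\label{eq:cond}
\E[\err\mid\mathcal F]\ge\frac12-\frac{\sqrt m}{\beta}\,\|BP\|_2\,\|P\mu\| .
\end{equation}

Let $\Pi$ project onto $\mu^\perp$. Then
\[
\|P\mu\|^2=\mu^\top X(X^\top X)^{-1}X^\top\mu\le\mu^\top X(X^\top\Pi X)^{-1}X^\top\mu .
\]
The Wishart matrix $X^\top\Pi X$ is independent of $X^\top\mu$, and its inverse has mean $\frac{d}{d-n-2}I$. Also $\E\|X^\top\mu\|^2=n(\nu^2+\nu)/d^2$. Hence
\begin{equation}\label{eq:Pmu}
\E\|P\mu\|^2\le8n\nu^2/d^2 .
\end{equation}

By Lemma~\ref{lem:cons}, $\E\|BP\|_2^2\le\E\|M_0\|_F^2+\E\|B_0P\|_F^2\le C(m+n)$. With a trained readout, Theorem~\ref{thm:length} gives $\|BP\|_2\le2K_nR_0$, and $\E R_0^2\le Cn$. In both cases $\E\|BP\|_2^2\le Cn\Gamma^2$. Now \eqref{eq:lower} follows from \eqref{eq:cond}, \eqref{eq:Pmu} and the Cauchy--Schwarz inequality.\qed

\section{Proof of Theorem~\ref{thm:wide}}\label{app:wide}
From now on $\ell(v)=\log(1+e^{-v})$ and $r=-\ell'=1-e^{-\ell}$. Put
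\[
q_i=y_if(x_i),\qquad r_i=r(q_i),\qquad \rho=\sum_ir_iq_i,\qquad q=\ell^{-1}(L).
\]
Then $c_i=\alpha r_iy_i$, and $q$ is the smoothed margin of~\cite{lyu}. We have $q_i\ge q$ and $-L\le q\le\log(1/L)$. Since $1-e^{-v}$ is subadditive on $[0,\infty)$, we also have $\sum_ir_i\ge r(q)$. For both networks it follows that
\begin{equation}\label{eq:margin}
\dot q=\frac{\|\dot\theta\|^2}{r(q)},\qquad\text{and, if }q>0,\qquad\rho\ge q\,r(q),\quad\frac{d}{dt}\log q\ge\frac{\|\dot\theta\|^2}{\rho}.
\end{equation}

Write $s=\nu/d\le1$. For a fresh sample, $yy_ix_i^\top x=s+y\mu^\top\xi+y_i\mu^\top\xi_i+yy_i\xi_i^\top\xi$. Gaussian and Bernstein tail bounds~\cite{vershynin} give
\begin{equation}\label{eq:overlap}
\Prob\Big(\min_iyy_ix_i^\top x<s/2\Big)\le Cn\,e^{-c\nu^2/d}.
\end{equation}

\begin{lem}\label{lem:early}
Under the hypotheses of Theorem~\ref{thm:wide}, there are a constant $\delta>0$ and an event $\mathcal E$, determined by $(X,a_0,A_0,B_0P)$, with $\Prob(\mathcal E)\to1$. On $\mathcal E$, every trajectory of either network reaches length $\delta$ at a first time $t_1<T$, and $q(t_1)\ge c\sqrt{m/n}$. Moreover, on $[0,t_1]$,
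\[
\|A\|_2<1,\qquad a_0^\top u_i\ge c,\qquad\|\dot\theta\|\le C\alpha\sum_ir_i .
\]
\end{lem}

\begin{proof}
Put $b_i^0=B_0x_i$. Let $\mathcal E$ be the event that $\|A_0\|_2\le\sigma+\frac12$, that $X^\top X\succeq I/2$, that $L(0)\le(mn)^{1/4}$, and that for all $i$
\[
\|x_i\|\le2,\qquad\|\phi(b_i^0)\|\ge c,\qquad\sum_j(b_{ij}^0)^4\le C/m .
\]
The two matrix bounds hold with probability tending to one by Gaussian singular value estimates~\cite{vershynin}, using $X^\top X\succeq X^\top\Pi X$. The displayed bounds fail with probability $O(n/m+n/d)$ by Chebyshev's inequality. These bounds imply $\|z_i(0)\|\le C$. Averaging over $a_0$ then gives $\E_{a_0}f(x_i)^2\le\alpha^2\beta^2\|z_i(0)\|^2/(m-1)\le C$ at time $0$. So $L(0)=O(n)$ in probability. As $n\ll(mn)^{1/4}$, we get $\Prob(\mathcal E)\to1$.

Fix $\gamma\in(\sigma+\frac12,1)$. For small $\delta$, we have $\|A\|_2\le\gamma$ as long as $\len\le\delta$. Consider such a time and one sample, and drop its index. Let $b=Bx$, so that $\|b-b^0\|\le2\delta$, and let $S=\{j:h_j>0\}$. We have
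\[
\|z\|^2=z^\top h\le\gamma\|z\|^2+\|z\|\|E^+b\|,\qquad\|\phi(b)\|\le\|z\|+\|Az\|\le2\|z\| .
\]
With H\"older's inequality these give
\[
c-2\delta\le2\|z\|\le\frac{2}{1-\gamma}\Big(C(|S|/m)^{1/4}+2\delta\Big).
\]
Thus $\|z\|\le C$, and $|S|\ge cm$ for small $\delta$. It follows that $\|E^+a\|\ge\beta\sqrt{|S|/m}-\delta\ge c$.

Let $u=Dw$ with $w=a+A^\top u$. Then $\|u\|\le\|a\|/(1-\gamma)\le C$, and $\|u\|\ge\|E^+a\|/2\ge c$ by~\eqref{eq:comp}. Since $u^\top w\ge\|u\|^2$, we get $a^\top u\ge(1-\gamma)\|u\|^2\ge c$. These constants do not depend on $\delta$. Decreasing $\delta$ gives $a_0^\top u\ge c$. This bound and $\|u\|\le C$ pass to convex combinations, and the upper bound on $\|\dot\theta\|$ follows from~\eqref{eq:flow}.

For the lower bound, $X^\top X\succeq I/2$ gives
\[
\beta\|\dot\theta\|\ge\|a_0^\top\dot B\|=\alpha\Big\|\sum_ir_iy_i(a_0^\top u_i)x_i\Big\|\ge\frac{c\alpha}{\sqrt n}\sum_ir_i\ge c\sqrt{m/n}\;r(q).
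\]
While $\len\le\delta$ we have $q\le C\alpha$, so the speed is bounded away from zero. The trajectory can also be continued, since $\|A\|_2\le\gamma$. Hence $t_1<T$. By~\eqref{eq:margin}, $\dot q\ge c\sqrt{m/n}\,\|\dot\theta\|$ on $[0,t_1]$. So $q(t_1)\ge c\delta\sqrt{m/n}-(mn)^{1/4}$, and the last term is negligible because $n^3\ll m$.
\end{proof}

We now work on $\mathcal E$, and set $t_1=0$ outside it.

\paragraph{Part (i).} This follows from Lemma~\ref{lem:early}, since $L\le e^{-q}$, $q_i\ge q$, and $q$ is nondecreasing.

\paragraph{Part (ii).} Integrating~\eqref{eq:flow} gives
\[
a_0^\top B(t_1)x=a_0^\top B_0x+\sum_i\Lambda_iy_ix_i^\top x,\qquad\Lambda_i=\int_0^{t_1}\alpha r_i\,a_0^\top u_i\,dt\ge0 .
\]
By Lemma~\ref{lem:early}, $\sum_i\Lambda_i\ge c\,\len(t_1)=c\delta$. By~\eqref{eq:overlap}, with probability tending to one, $y\,a_0^\top B(t_1)x\ge c\delta s/2-|a_0^\top B_0x|$. The last term has second moment at most $C/m\ll s^2$.

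\paragraph{Part (iii).} For $t\ge t_1$, let $\lambda=\len(t)-\delta$ and $\Delta=M(t)-M(t_1)$. By~\eqref{eq:radial} and the rank bound on $\dot M$,
\[
\int_{t_1}^t\rho=\tfrac12\big(\|M(t_1)\|_F^2-\|M(t)\|_F^2\big)\le\|M(t_1)\|_2\|\Delta\|_*\le2\sqrt n\,\lambda .
\]
For large $m$ we have $q(t_1)\ge1$. The Cauchy--Schwarz inequality and~\eqref{eq:margin} then give
\[
\lambda^2\le\int_{t_1}^t\rho\cdot\int_{t_1}^t\frac{\|\dot\theta\|^2}{\rho}\le2\sqrt n\,\lambda\log q(t).
\]
At the stopping time $q\le e^\Gamma$. Hence $\|BP\|_2\le\|B_0P\|_F+\delta+2\sqrt n\,\Gamma$ on $\mathcal E$, and this also holds if we stop before $t_1$. Apply \eqref{eq:cond} on the event that this bound holds, and conclude with~\eqref{eq:Pmu}.\qed

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Trained Readout}
By Lemma~\ref{lem:early}, with probability tending to one, $q(t_1)>0$ and $\|x_i\|\le2$ for all $i$. We show that then every fixed test point with $\eta=\min_iyy_ix_i^\top x>0$ is classified correctly at all large times. Part (i) follows from this by Fatou's lemma and~\eqref{eq:overlap}.

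We first recall the margin argument of~\cite{lyu}. Let $N=\|\theta\|$. Homogeneity gives $N\dot N=2\rho$. By~\eqref{eq:margin}, $\frac d{dt}\log q\ge\dot N^2/\rho=2\dot N/N$ for $t\ge t_1$. So $N$ and $q/N^2$ are nondecreasing. If $N$ were bounded, then $q$ would be bounded and $\rho\ge q\,r(q)$ would be bounded away from zero, contradicting $N\dot N=2\rho$. Thus $N\to\infty$ and $N=o(q)$ as $t\to\infty$.

Let $b_j$ be the $j$-th row of $B$. By~\eqref{eq:flow}, $a_j\dot a_j=b_j^\top\dot b_j$, so $a_j^2-\|b_j\|^2$ is constant~\cite{du}. In particular $\|b_j\|\le\|b_j(0)\|$ whenever $a_j=0$. Integrate~\eqref{eq:flow} from the last zero of $a_j$ in $[0,t]$, or from $0$ if there is none. This gives
\[
b_j(t)=e_j+\sign(a_j(t))\sum_i\lambda_{ij}y_ix_i,\qquad\lambda_{ij}\ge0,\quad\|e_j\|\le\|b_j(0)\| .
\]
Let $\tilde f$ be the network with all $e_j$ removed. For each fixed $x$, $|f_t(x)-\tilde f(x)|\le\alpha N\|B_0\|_F\|x\|=o(q)$.

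Put $H=\alpha\sum_{j:ya_j>0}|a_j|\sum_i\lambda_{ij}$. For a training point $x_k$ of class $y$,
\[
q-o(q)\le y\tilde f(x_k)\le4H .
\]
At the test point, all neurons of $\tilde f$ with $ya_j<0$ are inactive, so $y\tilde f(x)\ge\eta H$. Therefore $yf_t(x)\ge\eta q/4-o(q)$, which is positive for large $t$.\qed

\subsection{Frozen Readout}
Put $W=\alpha\beta B$, with rows $w_j$, and $\hat a=a_0/\beta$. Then $f(x)=\hat a^\top\phi(Wx)$ and $\hat a_j=\pm m^{-1/2}$. The entries of $W_0$ are $\gN(0,\tau^2)$ with $\tau=\alpha_0\beta^2$. After rescaling time, $\dot L=-\|\dot W\|_F^2$ and
\begin{equation}\label{eq:expand}
w_j(t)=w_j(0)+\hat a_j\sum_i\lambda_{ij}(t)y_ix_i,\qquad\lambda_{ij}(t)=\int_0^tr_iD_{ij}\,dt' .
\end{equation}
Here $D_{ij}\in[0,1]$, and $D_{ij}=1$ when $w_j^\top x_i>0$. Write $\lambda_j=(\lambda_{ij})_{i\le n}$ and $\lambda=(\lambda_{ij})$.

Let $G=X^\top X$ and $\Xi=[\xi_1,\dots,\xi_n]$. With probability tending to one~\cite{vershynin},
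\begin{equation}\label{eq:gram}
\|\Xi^\top\mu\|\le\frac{2\sqrt{n\nu}}d\le\frac1{\sqrt d},\qquad\|G-I\|_2\le C\Big(\sqrt{\frac nd}+\frac{n\nu}d\Big)\le\frac{C\sqrt{c_0}}m,\qquad\|W_0P\|_F^2\le Cmn .
\end{equation}
We take $c_0$ small, so that $I/2\preceq G\preceq2I$. The constants $C$ below do not depend on $c_0$. If $\pi_i$ is the fraction of positive coordinates of $Wx_i$, then
\begin{equation}\label{eq:speed}
\|\dot W\|_F^2\ge\frac12\sum_i\pi_ir_i^2,\qquad\|\lambda\|_F\le\sqrt{2m}\,\|W-W_0\|_F .
\end{equation}

\paragraph{Step 1: most samples are fitted.} Let $F=(f(x_i))_{i\le n}$. It is a $\sqrt2$-Lipschitz function of $W$. Since $\hat a$ has zero sum, $\E[\|F(0)\|^2\mid X,\hat a]\le Cn$. By Gaussian concentration, with probability tending to one, $\|F(0)\|^2\le Cn$ and hence $L(0)\le Cn$. Since $\|W-W_0\|_F^2\le tL(0)$, we get $\|F(t)\|^2\le Ctn$ for $t\ge1$.

Call sample $i$ \emph{sparse} if $Wx_i$ lies in the set $\mathcal K$ of vectors with at most $m/10$ positive coordinates. Define
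\[
\varphi(h)=\max\Big\{0,\ 1-\frac{\operatorname{dist}(h,\mathcal K)}{(\tau/4)\sqrt{m/10}}\Big\}.
\]
This function equals $1$ on $\mathcal K$. It vanishes if at least $m/5$ coordinates of $h$ exceed $\tau/4$. Given $X$, the coordinates of $W_0x_i$ do so independently, each with probability at least $1/3$. So $\E[\varphi(W_0x_i)^2\mid X]\le C/m$ by Chebyshev's inequality. The function $W\mapsto(\sum_i\varphi(Wx_i)^2)^{1/2}$ is $C/\sqrt m$-Lipschitz. With probability tending to one it is at most $C\sqrt{n/m}$ at $W_0$, and then at most $Ctn/m$ samples are sparse at any time $t\ge1$.

Since $\int_0^\infty\|\dot W\|_F^2\le Cn$, there is $t_*\in[1,m^{1/4}]$ at which \eqref{eq:speed} holds and $\|\dot W\|_F^2\le Cn/(t_*\log m)$. At that time, let $\mathcal B$ be the set of samples that are sparse or have $q_i\le0$. The latter have $r_i\ge1/2$, so
\[
|\mathcal B|\le\frac{Ct_*n}m+\frac{Cn}{t_*\log m}\le\frac{Cn}{t_*\log m}.
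\]
On $\mathcal B$ we use $\ell(q_i)\le1+|q_i|$, and outside it we use $\ell(q_i)\le2r_i$. This gives
\[
L(t_*)\le|\mathcal B|+\sqrt{|\mathcal B|}\,\|F(t_*)\|+C\sqrt n\,\|\dot W(t_*)\|_F\le\frac{Cn}{\sqrt{\log m}} .
\]
For $m\ge m_0$ this is at most $(n/8)\log2$. Hence, at every later time, at most $n/8$ samples have $q_i\le0$.

\paragraph{Step 2: the weights grow at most logarithmically.} Let $t\ge e$. A sample with $q_i>0$ activates some neuron. So, by~\eqref{eq:speed},
\[
\int_0^t\sum_{i:q_i>0}r_i\le\sum_{i,j}\lambda_{ij}(t)\le m\sqrt{2n}\,\|W(t)-W_0\|_F .
\]
For every $v>0$ we have $v\,r(v)\le(r(v)+1/t)\log t$. Since $\frac12\frac d{dt}\|WP\|_F^2=\rho$, it follows that
\[
\|W(t)P\|_F^2\le Cmn+2\big(m\sqrt{2n}\,\|W(t)-W_0\|_F+n\big)\log t .
\]
Also $\|W-W_0\|_F\le\|WP\|_F+\|W_0P\|_F$. Solving the quadratic inequality gives $\|W(t)-W_0\|_F\le Cm\sqrt n\log t$. By~\eqref{eq:speed},
\begin{equation}\label{eq:l2}
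\frac1m\sum_j\|\lambda_j(t)\|\le Cm\sqrt n\log t .
\end{equation}

\paragraph{Step 3: the coefficients are spread over many samples.} We now fix the data and $W_0$, and let $t\to\infty$. There is $t'\in[t/2,t]$ at which \eqref{eq:speed} holds and $\|\dot W\|_F^2\le Cn/t$. At that time, each sample with $q_i>0$ has $\pi_i\ge1/m$, hence $r_i^2\le Cmn/t$. For large $t$ such a sample has $q_i\ge\frac13\log t$. By Step 1, each class contains at least $3n/8$ of them.

For $y=\pm1$, let $J_y=\{j:y\hat a_j>0\}$. A sample of class $y$ has $q_i\le m^{-1/2}\sum_{j\in J_y}|w_j^\top x_i|$. Sum this over the samples just found. Use~\eqref{eq:expand}, the inequality $\|Gv\|_1\le\|v\|_1+\sqrt n\|G-I\|_2\|v\|$, and the fact that each $\lambda_{ij}$ is nondecreasing. We obtain
\[
\frac n8\log t\le O(1)+\frac1m\sum_{j\in J_y}\|\lambda_j(t)\|_1+\sqrt n\,\|G-I\|_2\cdot\frac1m\sum_j\|\lambda_j(t)\| ,
\]
where $O(1)$ comes from $W_0$ and does not depend on $t$. By~\eqref{eq:gram} and~\eqref{eq:l2}, the last term is at most $\frac n{32}\log t$ if $c_0$ is small. So for large $t$ and both values of $y$,
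\begin{equation}\label{eq:l1}
\frac1m\sum_{j\in J_y}\|\lambda_j(t)\|_1\ge\frac n{16}\log t .
\end{equation}

\paragraph{Step 4: the test error.} For a fresh sample write $y_ix_i^\top x=ys+\eta_i$, where $\eta_i=yy_i\xi_i^\top\mu+y_ix_i^\top\xi$, and let $\eta=(\eta_i)_{i\le n}$. By~\eqref{eq:expand} and the Lipschitz property of $\phi$,
\[
yf_t(x)\ge\frac sm\sum_{j\in J_y}\|\lambda_j\|_1-\frac1m\sum_j|\lambda_j^\top\eta|-\|W_0x\| .
\]
By~\eqref{eq:l1}, the first term is at least $\frac{ns}{16}\log t$. By~\eqref{eq:gram}, $\E_{x,y}|\lambda_j^\top\eta|\le C\|\lambda_j\|/\sqrt d$. By~\eqref{eq:l2}, the two subtracted terms therefore have total mean at most $Cm\sqrt{n/d}\,\log t+O(1)$. Markov's inequality gives
\[
\err_{\rm ex}\le\frac{Cm\sqrt{n/d}}{ns}=Cm\sqrt{\frac d{n\nu^2}} ,
\]
which proves part (ii).\qed

\end{document}
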